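# The Rejection Constant of Adaptive Generators for Multivariate Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

Adaptive rejection sampling improves the hat of a log-concave density by adding a tangent plane at every rejected point. Hörmann proved that $N$ design points on a regular grid give the rejection constant $1+O(N^{-2/d})$ for smooth densities on bounded domains in $\mathbb R^d$, and conjectured the same law for his adaptive bivariate generator. We prove this law in every dimension, for every log-concave density with known domain and every log-concave starting hat of finite volume. Neither smoothness nor a bounded domain is needed. Almost surely and in expectation, the rejection constant after $N$ rejections is at most $1+(K_d+o(1))N^{-2/d}$, where $K_2=36$ and $K_d\sim d/2$. For the normal distribution no choice of design points achieves a constant below $d/2$, so $K_d$ is asymptotically best possible. We also give explicit bounds for finite $N$, and show that in expectation the adaptive method attains every polynomial rate that optimal design points attain for the given density.

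Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Adaptive rejection sampling, log-concave distributions, ratio of uniforms, rearrangement inequality

## 1. INTRODUCTION

Automatic generators for a log-concave density $f$ usually obtain their hat by exponentiating the minimum of several tangents of $\log f$. See [Gilks and Wild 1992] and [Hörmann 1995] for one dimension and [Hörmann 2000] for two. The volume $\alpha$ below the hat, called the rejection constant, is the expected number of trials per variate. It depends on the points of contact, or design points. Adaptive rejection sampling, introduced in [Gilks and Wild 1992], finds them during generation by using the rejected points.

Theorem 1 of [Hörmann 2000] gives $\alpha=1+O(1/N)$ for a twice differentiable bivariate density and $N$ design points on a regular grid. The same argument gives $1+O(N^{-2/d})$ in dimension $d$. The proof treats bounded domains, and its constant depends on the density. Moreover, the generator does not use a grid. On the basis of experiments, Hörmann conjectured that the adaptive points obey the same law and do better than a grid. We know of no earlier proof of this rate for the multivariate adaptive method.

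More is known about optimally placed points. The univariate case is treated in [Derflinger and Hörmann 2005]. The asymptotic error of the best circumscribed polytopes of a smooth convex body was found in [Gruber 1993] and [Böröczky 2000]. Closest to our setting is [Baêta 2025], which gives the asymptotic weighted error of the best $N$ affine minorants of a Lipschitz convex function with compact domain and continuous positive definite Hessian. Without smoothness, [Gordon et al. 1995] construct inscribed polytopes with $N$ vertices and relative volume error $O(nN^{-2/(n-1)})$ in any convex body in $\mathbb R^n$. Rates for a different kind of adaptive rejection algorithm, designed for Hölder densities, are given in [Achddou et al. 2019]. None of these results covers tangent planes placed at rejected points.

We prove that, from any log-concave starting hat of finite volume, the adaptive method has rate $N^{-2/d}$ for every log-concave density with known domain. The bounds depend only on the dimension and on the volume below the starting hat. Their leading constant is optimal up to a factor that tends to one as $d\to\infty$, even among all ways of choosing design points. The comparison with the grid is settled in the following asymptotic sense. For every density, the expected error of the adaptive method has an $N^{-2/d}$ coefficient at most an absolute constant times that of the best design. For the normal distribution, grids lose a factor of at least order $\log N$. We do not claim that the adaptive method beats the grid for every density and every $N$.

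Section 2 describes the method and states the main theorem, Section 3 contains its proof, and Section 4 compares the adaptive points with optimal points and with grids.

## 2. ADAPTIVE TRANSFORMED DENSITY REJECTION

Let $f$ be a log-concave probability density on $\mathbb R^d$, $d\ge1$. After a change on a null set, its domain $D=\{f>0\}$ is open and convex. For $x\in D$ let $s(x)$ be a measurably chosen supergradient of $\log f$ at $x$, and put

$$t_x(y)=f(x)\exp\langle s(x),y-x\rangle .$$

Then $t_x\ge f$ and $t_x(x)=f(x)$. A *starting hat* is an integrable log-concave function $h_0\ge f$ that vanishes outside $D$. Typically it is the minimum of a few functions $t_x$, restricted to $D$. We treat it as fixed. If it comes from a random set-up, our results hold conditionally on it.

**Algorithm 1.** *Adaptive rejection*

Set-up: $h\leftarrow h_0$.
`Repeat` indefinitely:
  Draw $X$ with density proportional to $h$, and $U$ uniform on $(0,1)$.
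  `If` $Uh(X)\le f(X)$, output $X$;
  `Else` $h\leftarrow\min(h,t_X)$.

Let $X_N$ be the $N$-th rejected point, $h_N$ the resulting hat, $\alpha_N=\int h_N$, and $\mathcal F_N$ the history up to that moment. If $\alpha_N=1$ there are no further rejections, and we keep the sequence constant. The normalization of $f$ is needed only for the analysis.

Write $n=d+1$ and $p=d/2$. The main theorem uses only two properties of the hats.

**(H1)** We have $f\le h_{N+1}\le h_N$, and $h_N^{-1/n}$ is a convex function with values in $(0,\infty]$.

**(H2)** If $\alpha_N>1$, then given $\mathcal F_N$ the point $X_{N+1}$ has density $(h_N-f)/(\alpha_N-1)$, and $h_{N+1}(X_{N+1})=f(X_{N+1})$.

Algorithm 1 has both properties. In particular, $h_N$ is log-concave, so $h_N^{-1/n}=\exp(-n^{-1}\log h_N)$ is convex.

Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, and define

$$b_d=\frac{(d+1)(d+2)(d+4)\,\omega_{d+1}}{2d\,\omega_d},\qquad K_d=\frac{d+1}{2}\,b_d^{2/d},\qquad B_d=4\Big(\frac{14K_d}{d}\Big)^{d/2}. \tag{1}$$

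Then $K_2=36$. Since $\omega_{d+1}/\omega_d\sim\sqrt{2\pi/d}$, the constant $b_d$ has order $d^{3/2}$. Hence, as $d\to\infty$,

$$K_d=\frac d2\Big(1+O\Big(\frac{\log d}{d}\Big)\Big),\qquad B_d=O(3^d).$$

**THEOREM 1.** *For every log-concave density $f$ on $\mathbb R^d$ and every starting hat, Algorithm 1 has the following properties.*

*(a) For every $\varepsilon>0$,*

$$E\alpha_N\le e^{\varepsilon}\quad\text{whenever}\quad N\ge 2e^{2\varepsilon}\Big(\frac{K_d}{\varepsilon}\Big)^{d/2}+B_d\log\alpha_0 .$$

*For $d=2$ we also have*

$$E\alpha_N\le1+\varepsilon\quad\text{whenever}\quad N\ge36\Big(\frac1\varepsilon+\log^+\frac{\alpha_0-1}{\varepsilon}\Big).$$

*(b) Let $0<\eta<1/2$ and $\varepsilon_N=K_d((1-2\eta)N)^{-2/d}$. There is an $N_0$, depending only on $d$, $\eta$ and $\alpha_0$, such that for $N\ge N_0$*

$$E\alpha_N\le1+\varepsilon_N,\qquad P(\alpha_N>1+\varepsilon_N)\le\exp\Big(-\frac{\eta^2N}{d+4}\Big).$$

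*(c) We have $\limsup N^{2/d}(E\alpha_N-1)\le K_d$, and almost surely $\limsup N^{2/d}(\alpha_N-1)\le K_d$.*

*The same conclusions hold for any density $f$ and any adapted sequence of hats that satisfies (H1) and (H2) and starts from a fixed integrable $h_0$.*

The last sentence covers transformed density rejection with $T(x)=-x^c$ for $-1/(d+1)\le c<0$, given an integrable starting hat of that type. In this case $t_x^{-1/n}$ is the positive part of an affine function raised to the power $1/(n|c|)\ge1$, so it is convex. The multivariate Cauchy distribution is an example.

## 3. THE PROOF IN DETAIL

The proof uses the convexity of the current hat, and never approximates $f$ locally. We represent the hat by a convex set in $\mathbb R^n$, from which each rejection cuts off a piece containing a random point. A rearrangement inequality shows that this piece is on average at least as large as the corresponding cap of a ball.

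We begin with the ratio-of-uniforms region of a function $h\ge0$:

$$A(h)=\{(vx,v):\ x\in\mathbb R^d,\ 0<v<h(x)^{1/n}\}\subset\mathbb R^n .$$

It is taken from [Stefănescu and Văduva 1987] and [Wakefield et al. 1991]. For its connection with transformed density rejection see [Leydold 2000]. We write $|\cdot|$ for the volume of a set.

The map $(x,v)\mapsto(vx,v)$ has Jacobian $v^d$, so $|A(h)|=n^{-1}\int h$. Also,

$$A(h)=\{(y,v):\ v>0,\ v\,h(y/v)^{-1/n}<1\}.$$

The perspective $(y,v)\mapsto vF(y/v)$ of a convex function $F$ is convex. Thus $A(h_N)$ is convex by (H1).

Suppose $\alpha_N>1$. Take an independent uniform variable $U'$ on $(0,1)$, write $X=X_{N+1}$, and set

$$V=\big(f(X)+U'(h_N(X)-f(X))\big)^{1/n},\qquad Z=(VX,V).$$

By (H2) and the same Jacobian, given $\mathcal F_N$,

$$Z\text{ is uniform on }A(h_N)\setminus A(f),\qquad\text{and}\qquad Z\notin A(h_{N+1}). \tag{2}$$

For a convex set $C\subset\mathbb R^n$ with $0<|C|<\infty$ define

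$$m_C(z)=\frac{|C\cap(2z-C)|}{2|C|}.$$

The set in the numerator is the Macbeath region of $z$, a classical tool for estimating caps (see [Bárány and Larman 1988]). The proportion of the unit ball of $\mathbb R^n$ that lies beyond a hyperplane at distance $r$ from the centre is

$$\operatorname{cap}(r)=\beta\int_r^1(1-t^2)^p\,dt,\qquad\beta=\omega_d/\omega_{d+1}.$$

For $u,\rho\in[0,1]$ put

$$g(u)=\operatorname{cap}\big((1-u)^{1/n}\big),\qquad G(\rho)=\int_0^1g(\rho t)\,dt .$$

We shall use Riesz's rearrangement inequality ([Lieb and Loss 2001], Theorem 3.7). For measurable sets $E_1,E_2,E_3\subset\mathbb R^n$ of finite volume, it states that $\int_{E_1}1_{E_2}*1_{E_3}$ does not decrease when each set is replaced by the centred ball of the same volume. We know the idea of rearranging convolutions of convex bodies from the work on affine isoperimetric inequalities in [Schmuckenschläger 1995].

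**LEMMA 1.** *Let $C\subset\mathbb R^n$ be convex with $0<|C|<\infty$.*

*(a) If $Q\subset C$ is convex and $z\notin Q$, then $|C\setminus Q|\ge m_C(z)|C|$.*

*(b) If $S\subset C$ is measurable and $|S|=\rho|C|$, then*

$$\frac1{|C|}\int_Sm_C(z)\,dz\ge\int_0^\rho g(u)\,du .$$

PROOF. (a) The set $W=C\cap(2z-C)$ is symmetric about $z$. As $Q$ is convex and omits $z$, the set $W\cap Q$ is disjoint from its reflection in $z$. So at least half of $W$ lies outside $Q$.

(b) By scaling we may assume that $C$ has the volume of the unit ball $\mathbb B$. We have $2|C|\,m_C(z)=(1_C*1_C)(2z)$. By convexity this vanishes outside $C$. Therefore

$$\int_Cm_C=2^{-n-1}|C|=\int_{\mathbb B}m_{\mathbb B}.$$

Let $r=(1-\rho)^{1/n}$. Riesz's inequality with $E_1=2(C\setminus S)$ and $E_2=E_3=C$ gives

$$\int_{C\setminus S}m_C\le\int_{r\mathbb B}m_{\mathbb B}.$$

Subtracting, we obtain $\int_Sm_C\ge\int_{\mathbb B\setminus r\mathbb B}m_{\mathbb B}$.

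For $z\in\mathbb B$, the lens $\mathbb B\cap(2z-\mathbb B)$ consists of two congruent caps, each cut from a unit ball at distance $\|z\|$ from its centre. Hence $m_{\mathbb B}(z)=\operatorname{cap}(\|z\|)$. Polar coordinates and the substitution $u=1-\|z\|^n$ finish the proof. $\square$

Write $\rho_N=1-1/\alpha_N$ for the rejection probability and $R_{N+1}=1-\alpha_{N+1}/\alpha_N$ for the relative gain of the next step. Take $C=A(h_N)$ and $S=C\setminus A(f)$, so that $|S|=\rho_N|C|$. By (2) and Lemma 1(a),

$$R_{N+1}\ge m_C(Z). \tag{3}$$

Lemma 1(b) now gives the basic inequality

$$E(\alpha_N-\alpha_{N+1}\mid\mathcal F_N)\ge\Phi(\alpha_N),\qquad\Phi(a)=a\,G(1-1/a). \tag{4}$$

It also holds when $\alpha_N=1$, since $\Phi(1)=0$. To estimate $\Phi$, put

$$\kappa=\frac{2\beta\,(2/n)^{p+1}}{(d+2)(d+4)}=\frac1{pK_d^{\,p}} .$$

The second equality follows from (1).

**LEMMA 2.** *The function $G$ is increasing, and $\Phi$ is increasing and convex on $[1,\infty)$. For $u,\rho\in[0,1]$ and $L>0$,*

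$$g(u)\ge(p+2)\kappa u^{p+1},\qquad G(\rho)\ge\kappa\rho^{p+1},\qquad G(1-e^{-L})\ge\kappa L^{p+1}e^{-2L}.$$

PROOF. The function $\operatorname{cap}$ is decreasing and convex, and $(1-u)^{1/n}$ is decreasing and concave. So $g$ is increasing and convex, and the same holds for $G$. Consequently $\Phi$ is increasing. It is convex because it is the perspective of $G$ evaluated at $(a-1,a)$.

Next,

$$\operatorname{cap}(r)\ge\beta\int_r^1t(1-t^2)^p\,dt=\frac{\beta}{d+2}(1-r^2)^{p+1}. \tag{5}$$

Since $n\ge2$, we have $1-(1-u)^{2/n}\ge2u/n$. This gives the first inequality, and integration gives the second.

For the third, use (5) together with $1-e^{-2t/n}\ge(2t/n)e^{-t/n}$ and $p+1\le n$. This yields $g(1-e^{-t})\ge(p+2)\kappa t^{p+1}e^{-t}$. As $1-e^{-L}\le L$,

$$G(1-e^{-L})=\frac1{1-e^{-L}}\int_0^Lg(1-e^{-t})e^{-t}\,dt\ge\kappa L^{p+1}e^{-2L}.\qquad\square$$

The following standard argument converts an expected gain into a bound on the number of steps.

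**LEMMA 3.** *Let $\varphi:[1,\infty)\to[0,\infty)$ be convex and nondecreasing, and suppose that $E(\alpha_k-\alpha_{k+1}\mid\mathcal F_k)\ge\varphi(\alpha_k)$ for all $k$. If $\varphi(a)>0$ and $E\alpha_N>a$, then*

$$N<\int_a^{\alpha_0}\frac{dt}{\varphi(t)} .$$

PROOF. Let $a_k=E\alpha_k$. Jensen's inequality gives $a_k-a_{k+1}\ge\varphi(a_k)$. By monotonicity, the integral of $1/\varphi$ over $[a_{k+1},a_k]$ is at least one for each $k<N$. The integral over $[a,a_N]$ is positive. $\square$

PROOF OF THEOREM 1. We may assume $\alpha_0>1$.

(a) Suppose $E\alpha_N>e^\varepsilon$. By (4), Lemma 3 and the substitution $t=e^L$,

$$N<\int_\varepsilon^{\log\alpha_0}\frac{dL}{G(1-e^{-L})}.$$

For $L\le d/8$ we have $p-2L\ge p/2$, so Lemma 2 bounds the integrand by

$$\kappa^{-1}L^{-p-1}e^{2L}\le-\frac2{p\kappa}\,\frac{d}{dL}\big(L^{-p}e^{2L}\big).$$

This part of the range, if it is not empty, contributes at most $2e^{2\varepsilon}(K_d/\varepsilon)^p$. For $L\ge d/8$, monotonicity of $G$ bounds the integrand by

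$$\kappa^{-1}(8/d)^{p+1}e^{d/4}=4\big(8\sqrt e\,K_d/d\big)^p\le B_d .$$

This part contributes at most $B_d\log\alpha_0$, which proves the first assertion.

Now let $\varphi_0(t)=\kappa t(1-1/t)^{p+1}$ and

$$J(a)=\int_a^{\alpha_0}\frac{dt}{\varphi_0(t)}=\frac1\kappa\int_a^{\alpha_0}\frac{t^p\,dt}{(t-1)^{p+1}},\qquad1<a\le\alpha_0 .$$

Since $\Phi\ge\varphi_0$, Lemma 3 shows that

$$E\alpha_N>1+\varepsilon\quad\text{implies}\quad N<J(1+\varepsilon). \tag{6}$$

For $d=2$ we have $p=1$ and $\kappa=1/36$. Hence $J(1+\varepsilon)\le36\big(1/\varepsilon+\log((\alpha_0-1)/\varepsilon)\big)$ for $\varepsilon\le\alpha_0-1$. This proves the second assertion, which is trivial for larger $\varepsilon$.

(b) The function $J$ depends only on $d$ and $\alpha_0$, and $J(1+\varepsilon)\sim(K_d/\varepsilon)^p$ as $\varepsilon\to0$. So we can choose $N_0$ such that $1+\varepsilon_N\le\alpha_0$ and

$$J(1+\varepsilon_N)\le(1-\eta)N\qquad\text{for }N\ge N_0. \tag{7}$$

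The bound on the expectation follows from (6).

For the tail bound we truncate the gains. If $\alpha_k>1$, set

$$\tau_k=(p+2)\kappa\rho_k^{p+1},\qquad\xi_{k+1}=\min(R_{k+1}/\tau_k,\,1).$$

Otherwise set $\xi_{k+1}=1$. We claim that

$$E(\xi_{k+1}\mid\mathcal F_k)\ge\mu:=\frac1{p+2}. \tag{8}$$

Assume $\alpha_k>1$, and let $C=A(h_k)$ and $S=C\setminus A(f)$. Write the volume of $S'=\{z\in S:m_C(z)<\tau_k\}$ as $u|C|$, so that $u\le\rho_k$. Applying Lemma 1(b) to $S'$ and then Lemma 2, we get

$$\frac1{|C|}\int_S\min(m_C,\tau_k)\ge\kappa u^{p+2}+(\rho_k-u)\tau_k\ge\kappa\rho_k^{p+2}.$$

The last step holds because the derivative of $\kappa t^{p+2}$ is at most $\tau_k$ on $[u,\rho_k]$. Dividing by $\rho_k\tau_k$ and using (2) and (3) gives (8).

Since $0\le\xi_{k+1}\le1$, convexity of the exponential yields

$$E(e^{-\eta\xi_{k+1}}\mid\mathcal F_k)\le1-\mu(1-e^{-\eta})\le\exp\big(-\mu(\eta-\eta^2/2)\big).$$

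Iterating and applying Markov's inequality, we find

$$P\Big(\sum_{k=1}^N\xi_k\le(1-\eta)\mu N\Big)\le e^{-\mu\eta^2N/2}=\exp\Big(-\frac{\eta^2N}{d+4}\Big). \tag{9}$$

On the event $\alpha_N>1+\varepsilon_N$, monotonicity of $\varphi_0$ gives, for every $k<N$,

$$J(\alpha_{k+1})-J(\alpha_k)\ge\frac{\alpha_k-\alpha_{k+1}}{\varphi_0(\alpha_k)}=\frac{R_{k+1}}{\kappa\rho_k^{p+1}}\ge\frac{\xi_{k+1}}\mu .$$

Summing and using (7), we obtain $\sum_{k\le N}\xi_k\le\mu J(\alpha_N)\le(1-\eta)\mu N$. So (9) bounds the probability of this event.

(c) Apply (b) and the Borel–Cantelli lemma, and let $\eta$ tend to zero along a sequence.

Only (H1) and (H2) were used, so the last assertion follows as well. $\square$

## 4. COMPARISON WITH OTHER DESIGN POINTS

For a log-concave density $f$ define

$$\alpha_M^*=\inf\int_D\min(q_1,\dots,q_M),$$

where the $q_i$ range over exponentials of affine functions with $q_i\ge f$ on $D$. Every hat built from $M$ design points has volume at least $\alpha_M^*$.

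We first consider the normal distribution. Part (a) of the next theorem is Shannon's classical lower bound for quantizing a Gaussian source [Shannon 1959], expressed in terms of hats. We include its short proof.

**THEOREM 2.** *Let $f$ be the standard normal density on $\mathbb R^d$.*

*(a) For every $N\ge1$, $\log\alpha_N^*\ge\frac d2N^{-2/d}$.*

*(b) Let the $N=k^d$ design points form a product of $d$ arithmetic progressions with $k$ terms each, with arbitrary positions and spacings. For all sufficiently large $k$ the resulting hat has volume $\alpha\ge1+c_0k^{-2}\log k$, where $c_0>0$ is an absolute constant.*

PROOF. If $q_i\ge f$ and $\log q_i$ has gradient $-x_i$, then $q_i(x)/f(x)$ is a constant multiple of $\exp(\|x-x_i\|^2/2)$. Evaluation at $x_i$ shows that the constant is at least one. Put $\Delta(x)=\min_i\|x-x_i\|^2$ and let $Y$ have density $f$. By Jensen's inequality,

$$\log\int\min_iq_i\ge\tfrac12E\Delta(Y). \tag{10}$$

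(a) Let $\sigma^2=N^{-2/d}$. Bounding a maximum by a sum and using Jensen's inequality again,

$$(2\pi)^{d/2}=N(2\pi\sigma^2)^{d/2}\ge\int e^{-\Delta/(2\sigma^2)}=E\,\frac{e^{-\Delta(Y)/(2\sigma^2)}}{f(Y)}\ge(2\pi e)^{d/2}e^{-E\Delta(Y)/(2\sigma^2)}.$$

Thus $E\Delta(Y)\ge d\sigma^2$, and (10) applies.

(b) Here the $x_i$ are the grid points. Let $\Gamma$ be the first progression and $r=\sqrt{\log k}$. By (10),

$$\alpha-1\ge\tfrac12E\operatorname{dist}(Y_1,\Gamma)^2 .$$

If $\Gamma$ misses $[r,\infty)$ or $(-\infty,-r]$, the expectation is at least $P(Y_1>r+1)=k^{-1/2-o(1)}$, which suffices.

Otherwise the spacing of $\Gamma$ is at least $\delta=2r/k$, and $\delta\le1$ for large $k$. The points of $[-2,2]$ within distance $\delta/8$ of $\Gamma$ then have total length at most $(4/\delta+2)\delta/4\le2$. So the expectation is at least $2(2\pi)^{-1/2}e^{-2}(\delta/8)^2$. $\square$

By part (a), the constant $K_d$ in Theorem 1(c) cannot be replaced by a number below $d/2$, whatever rule selects the design points. It is therefore optimal up to a factor $1+O(\log d/d)$.

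There is a corresponding statement for finite $N$. To reach $\alpha\le e^\varepsilon$ for the normal distribution, any design needs at least $(d/(2\varepsilon))^{d/2}$ points. For $\varepsilon\le1$, Theorem 1(a) shows that Algorithm 1 reaches $E\alpha_N\le e^\varepsilon$ for every log-concave density with $O(d^{3/2})$ times that number of points, plus the start-up term $B_d\log\alpha_0$.

Part (b) shows that, for product grids, the estimate of [Hörmann 2000] does not extend to unbounded domains. For the bivariate normal distribution every such grid has error at least of order $(\log N)/N$, whereas the adaptive method has order $1/N$.

Some densities are much easier to approximate than the normal density, and we now show that Algorithm 1 profits from this automatically. Put

$$\gamma_d=2^{-d-1}e^{-\sqrt{d/2}} .$$

The next lemma gives an explicit form of the exponential lower bound for expected half-space depth in [Brazitikos et al. 2022], Theorem 1.3. We use the varentropy bound of Nguyen and Wang: if $Y$ has a log-concave density $\psi$ on $\mathbb R^d$, then $\operatorname{Var}\log\psi(Y)\le d$ (see [Fradelizi et al. 2016], Theorem 2.3).

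**LEMMA 4.** *For every integrable log-concave function $\psi$ on $\mathbb R^d$,*

$$\frac12\iint\psi(x)\min\big(\psi(x+w),\psi(x-w)\big)\,dw\,dx\ge\gamma_d\Big(\int\psi\Big)^2 .$$

PROOF. We may assume $\int\psi=1$. Substitute $y=x+w$ and $y'=x-w$, and use $\psi(x)\ge\sqrt{\psi(y)\psi(y')}$. The left side is then at least

$$2^{-d-1}E\exp\big(-\tfrac12|\log\psi(Y)-\log\psi(Y')|\big),$$

where $Y$ and $Y'$ are independent with density $\psi$. By the varentropy bound, the absolute difference has expectation at most $\sqrt{2d}$. Jensen's inequality completes the proof. $\square$

We apply the lemma separately on each cell of a competing hat. This way of comparing an adaptive sample with an optimal configuration is modelled on the analysis of $k$-means seeding in [Arthur and Vassilvitskii 2007] and [Aggarwal et al. 2009].

**THEOREM 3.** *For every log-concave density on $\mathbb R^d$ and every starting hat, Algorithm 1 has the following properties.*

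*(a) If $\alpha_M^*<\infty$ and $\delta>0$, then*

$$E\alpha_N\le\alpha_M^*+\delta\quad\text{whenever}\quad N\ge\frac M{\gamma_d}\Big(\frac{\alpha_M^*-1}\delta+\log^+\frac{\alpha_0-1}\delta\Big).$$

*(b) For every $s>0$,*

$$\limsup_{N\to\infty}N^s(E\alpha_N-1)\le\Lambda(d,s)\,\limsup_{M\to\infty}M^s(\alpha_M^*-1),$$

*where*

$$\Lambda(d,s)=(1+2s)\Big(\frac{(1+2s)^2}{4s\gamma_d}\Big)^s .$$

*The factor $\Lambda(d,2/d)$ tends to $4$ as $d\to\infty$, and so is bounded by an absolute constant.*

PROOF. Fix admissible $q_1,\dots,q_M$ with $a=\int_D\min_iq_i<\infty$. Let $D_i$ be the set of points of $D$ at which $i$ is the smallest index attaining the minimum. These sets are convex and partition $D$. Condition on $\mathcal F_N$, assume $\alpha_N>1$, and put

$$\psi_i=(h_N-q_i)_+1_{D_i},\qquad I_i=\int\psi_i .$$

Since $h_N$ vanishes outside $D$, we have $\sum_iI_i\ge\alpha_N-a$.

Each $\psi_i$ is log-concave. Indeed, $\ell=\log h_N-\log q_i$ is concave, and on the convex set $D_i\cap\{\ell>0\}$ we have $\log\psi_i=\log q_i+\log(e^\ell-1)$. The function $t\mapsto\log(e^t-1)$ is increasing and concave for $t>0$.

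Suppose that $X_{N+1}=x\in D_i$. The affine function $\log(t_x/q_i)$ is nonpositive at $x$. So for every $w$ at least one of the points $x+w$, $x-w$ belongs to $H=\{t_x\le q_i\}$. On $H$ we have $h_N-h_{N+1}=(h_N-t_x)_+\ge\psi_i$. Consequently

$$\alpha_N-\alpha_{N+1}\ge\int_H\psi_i\ge\frac12\int\min\big(\psi_i(x+w),\psi_i(x-w)\big)\,dw .$$

On $D_i$ the density of $X_{N+1}$ is at least $\psi_i/(\alpha_N-1)$. Lemma 4 and the Cauchy–Schwarz inequality therefore give

$$E(\alpha_N-\alpha_{N+1}\mid\mathcal F_N)\ge\frac{\gamma_d\sum_iI_i^2}{\alpha_N-1}\ge\frac{\gamma_d(\alpha_N-a)_+^2}{M(\alpha_N-1)} .$$

Letting $a$ decrease to $\alpha_M^*$ along a sequence of competing hats, we obtain

$$E(\alpha_N-\alpha_{N+1}\mid\mathcal F_N)\ge\varphi_M(\alpha_N),\qquad\varphi_M(t)=\frac{\gamma_d(t-\alpha_M^*)_+^2}{M(t-1)}, \tag{11}$$

with $\varphi_M(1)=0$. The function $\varphi_M$ vanishes up to $\alpha_M^*$. Beyond that point its derivative is

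$$\frac{\gamma_d}M\Big(1-\frac{(\alpha_M^*-1)^2}{(t-1)^2}\Big),$$

so $\varphi_M$ is convex and nondecreasing.

(a) If $E\alpha_N>\alpha_M^*+\delta$, Lemma 3 gives

$$N<\frac M{\gamma_d}\int_\delta^{\alpha_0-\alpha_M^*}\frac{t+\alpha_M^*-1}{t^2}\,dt\le\frac M{\gamma_d}\Big(\log\frac{\alpha_0-1}\delta+\frac{\alpha_M^*-1}\delta\Big).$$

(b) We may assume that the upper limit on the right is finite. Let $\lambda$ be any larger number. Put $r_N=E\alpha_N-1$, which tends to zero by Theorem 1. We may assume that every $r_N$ is positive. Set

$$\theta=\frac1{1+2s},\qquad M_N=\big\lceil(\lambda/(\theta r_N))^{1/s}\big\rceil .$$

For large $N$ we have $\alpha^*_{M_N}-1\le\theta r_N$. Since $M_N$ is not random, (11) and Jensen's inequality give $r_N-r_{N+1}\ge\gamma_d(1-\theta)^2r_N/M_N$. By convexity of $t^{-1/s}$,

$$r_{N+1}^{-1/s}-r_N^{-1/s}\ge\frac{r_N-r_{N+1}}{s\,r_N^{1+1/s}}\ge(1-o(1))\,\frac{\gamma_d(1-\theta)^2}s\Big(\frac\theta\lambda\Big)^{1/s}.$$

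Summation yields

$$\limsup_{N\to\infty}N^sr_N\le\frac\lambda\theta\Big(\frac s{\gamma_d(1-\theta)^2}\Big)^s=\Lambda(d,s)\,\lambda .$$

Now let $\lambda$ decrease to the upper limit. Finally, for $s=2/d$ we have $\gamma_d^{-s}\to4$ as $d\to\infty$, and the other factors of $\Lambda(d,s)$ tend to one. $\square$

Thus every polynomial rate attainable for a given density by any placement of design points, on a grid or otherwise, is attained in expectation by Algorithm 1.

The best constant in Theorem 1(c) for a fixed dimension is not determined here. For $d=2$ our results place it between $1$ and $36$. The acceptance probability of about $0.97$ with $100$ design points reported in [Hörmann 2000] suggests a value near $3$ for the normal distribution.
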